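\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{asu}{Assumption}

\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\bb{E}}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the empirical limit theorem\\[4pt] for Wiener chaos}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a row-wise i.i.d.\ triangular array whose suitably rescaled laws increase to a non-atomic, $\sigma$-finite, infinite measure. Bai and Chen showed that series of multiple empirical integrals, truncated at a slowly growing order, converge weakly to the corresponding square-integrable Wiener chaos expansions. We give a short proof in which a comparison with independent Poisson variables and the pigeonhole principle replace the diagram formula. If all variables of all the kernels are confined to one set of finite measure, the argument allows the truncation order to tend to infinity at any rate.
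\end{abstract}

Mathematics Subject Classification (2020) 60F05 (1st); 60H05 (2nd)

\section{Introduction}\label{s:intro}

For each $n$, take an i.i.d.\ sample $X_{n,1},\ldots,X_{n,n}$ from a law $P_n$ on a measurable space $(E,\cl E)$, and form the \emph{normalized empirical measure}
\begin{equation}\label{eq:Wn}
W_n=\frac1{\sqrt{a_n}}\Big(\sum_{i=1}^n\delta_{X_{n,i}}-nP_n\Big).
\end{equation}
Suppose that $a_n\to\infty$, $a_n=o(n)$, and that $(n/a_n)P_n$ increases to a non-atomic, $\sigma$-finite, infinite measure $\mu$ (Assumption \ref{asu} below). On sets of finite $\mu$-measure, the finite-dimensional distributions of $W_n$ then approach those of the \emph{Brownian random measure} $W$, the centered Gaussian process with $\E W(B_1)W(B_2)=\mu(B_1\cap B_2)$.

Bai and Chen \cite{BC} extended this convergence to the \emph{multiple empirical integrals}
\begin{equation}\label{eq:In}
I_k^{(n)}(f)=\int_{E^k}'f(u_1,\ldots,u_k)\,W_n(du_1)\cdots W_n(du_k),
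\end{equation}
in which the prime removes the diagonals. Their main theorem says that every square-integrable series $\sum_{k\ge0}I_k(h^{(k)})$ of multiple Wiener--It\^o integrals with respect to $W$ is the weak limit of $\sum_{k\le K_n}I_k^{(n)}(h^{(k)})$, for some $K_n\nearrow\infty$ that may depend on the kernels. For a law that does not vary with $n$, the integrals \eqref{eq:In} were studied earlier by Major \cite{Maj,MajS} and by Boistard and del Barrio \cite{BdB}.

The difficulty is to control second moments, because the values of $W_n$ on disjoint sets are dependent. In \cite{BC}, a product of two integrals is expanded by Major's colored diagram formula. The mean of each term is computed from his combinatorial formula for $\E I_k^{(n)}(f)$, and the limits of the resulting contractions are found case by case. An upper bound that is uniform in $n$ is in fact enough for the theorem. Major obtains one, of the form $\E I_k^{(n)}(f)^2\le C^kk!\|f\|^2_{L^2(\mu^k)}$ for $n\ge k$, in the course of developing his diagram calculus \cite[Lemma 3]{Maj}. He also points to a route through the Hoeffding decomposition, which needs further computation \cite[Section 1]{Maj}.

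The purpose of this paper is to give a proof that uses none of these results and no expansion of the integrals into diagrams or degenerate $U$-statistics. It rests on two observations. First, if the kernels avoid a set of probability $q$, then that set absorbs the constraint that the sample has exactly $n$ points. At the cost of a factor $e/\sqrt q$, the remaining counts can be treated as independent Poisson variables. Second, if $E$ is cut into $2K$ cells of equal probability, then $K$ points avoid at least half of the cells. Arbitrary kernels of order at most $K$ are therefore sums of kernels covered by the first observation. This gives one inequality for the whole truncated series (Proposition \ref{prop:bound}), and the limit theorem (Theorem \ref{thm:main}) follows from it by the central limit theorem and approximation with simple functions. That last step is standard and is also used in \cite[Lemma 4.7]{BC}.

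The first observation is known. Poissonization of the sample size goes back to Kac \cite{Kac}, and Dynkin and Mandelbaum \cite{DM} used it to obtain Wiener chaos limits for symmetric statistics. Inequalities between a sample and its Poissonization, both restricted to part of the space, can be found in Gin\'e, Mason and Zaitsev \cite{GMZ} and, with precise constants, in D\"umbgen, Samworth and Wellner \cite[Section 3]{DSW}. We prove the version that we need. Our contribution is the second observation, which makes such an inequality applicable to kernels with no restriction on their support.

Section \ref{s:pre} fixes the setting, Section \ref{s:main} states the results, and Section \ref{s:proofs} proves them. The proof of the limit theorem occupies Sections \ref{s:bound} and \ref{s:limit}. Section \ref{s:compl} recovers the two other results of \cite{BC}, one of them in a stronger form.

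\section{Preliminaries}\label{s:pre}

\subsection{Notation and basic assumptions}

We write $\bb N_+=\{1,2,\ldots\}$ and $\bb N_0=\bb N_+\cup\{0\}$. For a measure $m$, the $k$-fold product is $m^k$, and $m(f)=\int f\,dm$. The norm of $L^2(\bb P)$ is $\|\cdot\|_2$, and $\Rightarrow$ denotes convergence in distribution. For real random variables $U,V$, let
\[
d(U,V)=\sup\big\{|\E\phi(U)-\E\phi(V)|:\ \phi:\bb R\to[-1,1]\text{ is $1$-Lipschitz}\big\}.
\]
This distance between laws metrizes weak convergence \cite[Theorem 11.3.3]{Dud}, and $d(U,V)\le\|U-V\|_2$.

The following hypothesis is that of \cite{BC}. It is in force throughout the paper.

\begin{asu}\label{asu}
The measure $\mu$ on $(E,\cl E)$ is non-atomic, $\sigma$-finite and infinite. The numbers $a_n>0$ satisfy $a_n\to\infty$ and $a_n/n\to0$. The measures $\mu_n=(n/a_n)P_n$ satisfy $\mu_n(B)\nearrow\mu(B)$ for every $B\in\cl E$.
\end{asu}

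Let $\cl E_0$ be the class of measurable sets of finite $\mu$-measure.

\begin{rem}\label{rem:cells}
Each $P_n$ is non-atomic. Indeed, $P_n$ has a density $\varphi$ with respect to $\mu$. If $P_n(B)>0$, then $B\cap\{\varphi>0\}$ splits into two sets of positive $\mu$-measure, and both have positive $P_n$-measure. By Sierpi\'nski's theorem, a set in a non-atomic probability space has subsets of every smaller measure \cite[Section 1.12]{Bog}. Hence $E$ can be partitioned into any finite number of sets of equal $P_n$-measure.
\end{rem}

\begin{exam}[{\cite[Example 2.2]{BC}}]\label{ex:basic}
Given $\mu$ as above, take measurable sets $E_n\nearrow E$ with $0<\mu(E_n)<\infty$ and $\mu(E_n)=o(n)$. Assumption \ref{asu} holds for $P_n=\mu(\cdot\cap E_n)/\mu(E_n)$ and $a_n=n/\mu(E_n)$.
\end{exam}

We shall use two familiar bounds on the Poisson weights $p_\lambda(\ell)=e^{-\lambda}\lambda^\ell/\ell!$:
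\begin{equation}\label{eq:poisson}
p_n(n)\ge\frac1{e\sqrt n}\quad(n\in\bb N_+),\qquad\qquad \max_{\ell}p_\lambda(\ell)\le\frac1{\sqrt\lambda}\quad(\lambda>0).
\end{equation}
Both come from Stirling's inequalities $\sqrt{2\pi m}\le 1/p_m(m)\le e\sqrt m$. For the second, we may assume $\lambda\ge1$. The maximum is then attained at $m=\lfloor\lambda\rfloor\ge\lambda/2$, and $p_\lambda(m)\le p_m(m)\le(2\pi m)^{-1/2}\le\lambda^{-1/2}$.

\subsection{Multiple stochastic integrals}

Let $\cl S^k$ be the linear span of the indicators of the rectangles $B_1\times\cdots\times B_k$ whose sides are pairwise disjoint members of $\cl E_0$. We recall the construction of the Wiener--It\^o integral \cite[Section 1.1.2]{Nua}. The space $\cl S^k$ is dense in $L^2(\mu^k)$, as it is for any non-atomic $\sigma$-finite measure. The integral $I_k:L^2(\mu^k)\to L^2(\bb P)$ is the continuous linear map that sends each such indicator to $W(B_1)\cdots W(B_k)$. Integrals of different orders are orthogonal, and $\E I_k(f)I_k(g)=k!\langle\wt f,\wt g\rangle_{L^2(\mu^k)}$, where the tilde denotes symmetrization. A kernel of order zero is a constant $c$, and $I_0(c)=I_0^{(n)}(c)=c$.

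\begin{defn}
The space $H$ consists of the sequences $h=(h^{(k)})_{k\in\bb N_0}$ with $h^{(k)}\in L^2(\mu^k)$ and
\[
\|h\|_H^2=\sum_{k=0}^\infty k!\,\|\wt h^{(k)}\|^2_{L^2(\mu^k)}<\infty .
\]
We write $h_{\le K}$ for $h$ with its kernels of order greater than $K$ replaced by zero, and $H_K=\{h_{\le K}:h\in H\}$. An element of $H_K$ is \emph{simple} if $h^{(k)}\in\cl S^k$ for $1\le k\le K$.
\end{defn}

The empirical integral \eqref{eq:In} is taken pathwise. As $P_n$ has no atoms, removing the diagonals amounts to using no sample point twice. Thus, almost surely,
\begin{equation}\label{eq:explicit}
I_k^{(n)}(f)=a_n^{-k/2}\sum_{j=0}^k\binom kj(-n)^{k-j}\sum_{\substack{1\le i_1,\ldots,i_j\le n\\ \text{distinct}}}P_n^{k-j}\big(\wt f(X_{n,i_1},\ldots,X_{n,i_j},\,\cdot\,)\big).
\end{equation}
(If the diagonals are not measurable, this formula is the meaning of \eqref{eq:In}.) The map $I_k^{(n)}$ is linear and depends only on $\wt f$. It sends the indicator of a rectangle with disjoint sides to $W_n(B_1)\cdots W_n(B_k)$. For fixed $n$ it is continuous from $L^2(\mu^k)$ to $L^1(\bb P)$, since $\mu_n\le\mu$ gives
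\begin{equation}\label{eq:crude}
\E|I_k^{(n)}(f)|\le(2n/\sqrt{a_n})^kP_n^k(|\wt f|)\le(2\sqrt n)^k\|\wt f\|_{L^2(\mu^k)}.
\end{equation}

Set
\[
Y_n(h)=\sum_{k=0}^KI_k^{(n)}(h^{(k)})\quad(h\in H_K),\qquad\qquad Y(h)=\sum_{k=0}^\infty I_k(h^{(k)})\quad(h\in H),
\]
so that $\|Y(h)\|_2=\|h\|_H$. If $h$ is simple, refine the sides of all its rectangles into disjoint sets $B_1,\ldots,B_t\in\cl E_0$. Then
\begin{equation}\label{eq:poly}
Y_n(h)=Q\big(W_n(B_1),\ldots,W_n(B_t)\big),\qquad Y(h)=Q\big(W(B_1),\ldots,W(B_t)\big)
\end{equation}
for a polynomial $Q(z)=\sum_{S\subset\{1,\ldots,t\}}c_S\prod_{j\in S}z_j$ that does not depend on $n$. No variable is repeated in a monomial, because the sides of each rectangle are disjoint.

\section{Main results}\label{s:main}

We begin with the inequality that takes the place of the isometry $\|Y(h)\|_2=\|h\|_H$.

\begin{prop}\label{prop:bound}
Under Assumption \ref{asu}, for all $n,K\in\bb N_+$ and $h\in H_K$,
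\[
\E\,Y_n(h)^2\le8\sqrt K\,\|h\|_H^2 .
\]
\end{prop}

This is proved in Section \ref{s:bound}. From it we derive, in Section \ref{s:limit}, the theorem of Bai and Chen.

\begin{thm}[{\cite[Theorem 3.2]{BC}}]\label{thm:main}
Under Assumption \ref{asu}, for every $h\in H$ there are integers $K_n\nearrow\infty$ for which
\begin{equation}\label{eq:limit}
\sum_{k=0}^{K_n}I_k^{(n)}(h^{(k)})\Rightarrow\sum_{k=0}^\infty I_k(h^{(k)})\qquad\text{as }n\to\infty .
\end{equation}
\end{thm}

The rest of this section is not needed for the theorem. In the setting of Example \ref{ex:basic}, and with every $h^{(k)}$ supported in $E_{n_0}^k$ for a fixed $n_0$, it is shown in \cite[Proposition 3.4]{BC} that $K_n$ may grow like $[\ln(n/a_n)]^{1-\varepsilon}$, $0<\varepsilon<1$. Case (i) below contains that result and removes the restriction on the rate.

\begin{prop}\label{prop:any}
Let Assumption \ref{asu} hold, and let $h\in H$ satisfy one of the following conditions:
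\begin{itemize}
\item[(i)] for some $B\in\cl E_0$, each $h^{(k)}$ with $k\ge1$ vanishes outside $B^k$;
\item[(ii)] for some $\alpha>1/2$, we have $\sum_{k\ge1}k^\alpha\,k!\,\|\wt h^{(k)}\|^2_{L^2(\mu^k)}<\infty$.
\end{itemize}
Then \eqref{eq:limit} holds for every sequence of integers $K_n\to\infty$.
\end{prop}

The convergence of second moments, on which the proof in \cite{BC} is built, is here a by-product.

\begin{prop}[{\cite[Proposition 3.1]{BC}}]\label{prop:cov}
Under Assumption \ref{asu}, for $k_1,k_2\in\bb N_0$, $f\in L^2(\mu^{k_1})$ and $g\in L^2(\mu^{k_2})$,
\[
\lim_{n\to\infty}\E\,I^{(n)}_{k_1}(f)I^{(n)}_{k_2}(g)=\E\,I_{k_1}(f)I_{k_2}(g).
\]
\end{prop}

These two propositions are proved in Section \ref{s:compl}. The next example shows that the order $\sqrt K$ in Proposition \ref{prop:bound} cannot be lowered, and that $K_n$ in Theorem \ref{thm:main} must in general depend on $h$.

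\begin{exam}
In Example \ref{ex:basic}, let $f_{n,k}=(k!\,\mu(E_n)^k)^{-1/2}\,\bb I_{E_n^k}$. By \eqref{eq:explicit}, $I_k^{(n)}(f_{n,k})$ is almost surely a constant $b_{n,k}$, equal to $\sqrt{k!}$ times the coefficient of $z^k$ in $(1+z/\sqrt n)^ne^{-z\sqrt n}$. This function tends to $e^{-z^2/2}$ locally uniformly on $\bb C$. So $\sigma_{n,K}=(\sum_{k\le K}b_{n,k}^2)^{1/2}$ satisfies
\[
\lim_{n\to\infty}\sigma_{n,K}^2=\sum_{0\le j\le K/2}\binom{2j}{j}4^{-j}\sim\sqrt{2K/\pi}\qquad(K\to\infty).
\]
The kernels $b_{n,k}f_{n,k}/\sigma_{n,K}$, $k\le K$, form an element $h\in H_K$ with $\|h\|_H=1$ and $Y_n(h)=\sigma_{n,K}$. This proves the first claim.

Now suppose that one sequence $K_n\to\infty$ gave \eqref{eq:limit} for all $h\in H$. The maps $h\mapsto Y_n(h_{\le K_n})$ are linear and continuous from the Hilbert space of symmetric elements of $H$ to $L^0(\bb P)$, in which the bounded sets are the tight ones. They would be pointwise bounded, and hence uniformly bounded on the unit ball by the Banach--Steinhaus theorem \cite[Theorems 2.4 and 2.6]{Rud}. This contradicts $\sigma_{n,K_n}\to\infty$.
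\end{exam}

\section{Proofs}\label{s:proofs}

\subsection{A moment bound for multiple empirical integrals}\label{s:bound}

We first treat kernels that avoid a part of the space.

\begin{lem}\label{lem:avoid}
Let $n,K\in\bb N_+$, and let $A\in\cl E$ have $q=P_n(A)>0$. If $h\in H_K$ and each $h^{(k)}$ with $k\ge1$ vanishes outside $(E\setminus A)^k$, then
\[
\E\,Y_n(h)^2\le\frac e{\sqrt q}\,\|h\|_H^2 .
\]
\end{lem}

\begin{proof}
Suppose first that $h$ is simple, so that \eqref{eq:poly} holds with $B_1,\ldots,B_t\subset E\setminus A$. Let $B_0\supset A$ be the complement of $B_1\cup\cdots\cup B_t$. Take independent Poisson variables $N_0,\ldots,N_t$ with means $nP_n(B_0),\ldots,nP_n(B_t)$, and put
\[
Z=Q(Z_1,\ldots,Z_t),\qquad Z_j=\frac{N_j-nP_n(B_j)}{\sqrt{a_n}} .
\]
The $Z_j$ are independent and centered, with variances $\mu_n(B_j)$. So are the $W(B_j)$, with variances $\mu(B_j)$. In both cases the monomials of $Q$ are orthogonal, and therefore
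\[
\E Z^2=\sum_Sc_S^2\prod_{j\in S}\mu_n(B_j)\le\sum_Sc_S^2\prod_{j\in S}\mu(B_j)=\E\,Y(h)^2=\|h\|_H^2 .
\]
The total $N=N_0+\cdots+N_t$ is Poisson with mean $n$. Given $N=n$, the vector $(N_0,\ldots,N_t)$ has the same multinomial law as the numbers of sample points in $B_0,\ldots,B_t$. Since $N_0$ is independent of $(N_1,\ldots,N_t)$, and this vector determines $Z$, we obtain from \eqref{eq:poisson}
\[
\E\,Y_n(h)^2=\frac{\E\big[Z^2\,\bb I\{N_0=n-N_1-\cdots-N_t\}\big]}{\bb P(N=n)}
\le\frac{\max_\ell\bb P(N_0=\ell)}{\bb P(N=n)}\,\E Z^2
\le\frac{e\sqrt n}{\sqrt{nq}}\,\|h\|_H^2 .
\]

A general $h$ as in the statement is a limit in $H_K$ of simple elements $g_m$ built from subsets of $E\setminus A$. By \eqref{eq:crude}, $Y_n(g_m)\to Y_n(h)$ in $L^1(\bb P)$ as $m\to\infty$, hence almost surely along a subsequence. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
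We may take the kernels to be symmetric. By Remark \ref{rem:cells}, there is a partition of $E$ into cells $A_1,\ldots,A_{2K}$ with $P_n(A_r)=1/(2K)$. For $x\in E^k$ with $k\le K$, let $v(x)$ be the number of cells that contain no coordinate of $x$. Then $v(x)\ge K$. Define $h_1,\ldots,h_{2K}\in H_K$ by the symmetric kernels
\[
h_r^{(k)}(x)=\frac{h^{(k)}(x)}{v(x)}\,\bb I\{\text{no coordinate of $x$ lies in }A_r\},
\]
which for $k=0$ means $h_r^{(0)}=h^{(0)}/(2K)$. At each $x$, exactly $v(x)$ of these indicators equal one. Hence
\[
\sum_{r=1}^{2K}h_r=h,\qquad\qquad\sum_{r=1}^{2K}\|h_r\|_H^2=\sum_{k=0}^Kk!\,\mu^k\Big(\frac{(h^{(k)})^2}{v}\Big)\le\frac{\|h\|_H^2}K .
\]
Lemma \ref{lem:avoid} applies to $h_r$ with $A=A_r$. By the Cauchy--Schwarz inequality,
\[
\E\,Y_n(h)^2\le2K\sum_{r=1}^{2K}\E\,Y_n(h_r)^2\le2K\cdot e\sqrt{2K}\cdot\frac{\|h\|_H^2}K\le8\sqrt K\,\|h\|_H^2 .\qedhere
\]
\end{proof}

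\subsection{Proof of the limit theorem for Wiener chaos}\label{s:limit}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\psi$ be a linear combination of indicators of sets in $\cl E_0$. Then $W_n(\psi)$ is a sum of $n$ independent centered terms, each bounded by $2\|\psi\|_\infty/\sqrt{a_n}\to0$. Its variance is $\mu_n(\psi^2)-(a_n/n)\mu_n(\psi)^2$, which tends to $\mu(\psi^2)$. By Lindeberg's theorem and the Cram\'er--Wold device, the finite-dimensional distributions of $W_n$ on $\cl E_0$ converge to those of $W$. By \eqref{eq:poly} and the continuity of $Q$, it follows that $Y_n(g)\Rightarrow Y(g)$ for every simple $g$.

Fix $K\in\bb N_+$. For a simple $g\in H_K$, Proposition \ref{prop:bound} gives
\[
d\big(Y_n(h_{\le K}),Y(h_{\le K})\big)\le d\big(Y_n(g),Y(g)\big)+(3K^{1/4}+1)\,\|h_{\le K}-g\|_H .
\]
Letting $n\to\infty$ and then $g\to h_{\le K}$, we get
\begin{equation}\label{eq:fixed}
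\lim_{n\to\infty}d\big(Y_n(h_{\le K}),Y(h_{\le K})\big)=0 .
\end{equation}

Choose $1=n_0<n_1<n_2<\cdots$ such that, for each $K\ge1$, the distance in \eqref{eq:fixed} is at most $1/K$ whenever $n\ge n_K$. Put $K_n=K$ for $n_K\le n<n_{K+1}$. Then $K_n\nearrow\infty$, and for $n\ge n_1$,
\[
d\big(Y_n(h_{\le K_n}),Y(h)\big)\le\frac1{K_n}+\|h-h_{\le K_n}\|_H\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Proofs of the complementary results}\label{s:compl}

\begin{proof}[Proof of Proposition \ref{prop:any}]
For $K_n\ge m\ge1$, put $R_{m,n}=\|Y_n(h_{\le K_n}-h_{\le m})\|_2$. Then
\[
d\big(Y_n(h_{\le K_n}),Y(h)\big)\le R_{m,n}+d\big(Y_n(h_{\le m}),Y(h_{\le m})\big)+\|h-h_{\le m}\|_H .
\]
By \eqref{eq:fixed}, it is enough to show that $\limsup_nR_{m,n}\to0$ as $m\to\infty$.

In case (i), apply Lemma \ref{lem:avoid} with $A=E\setminus B$. Since $P_n(B)\le(a_n/n)\mu(B)\to0$, it gives $\limsup_nR_{m,n}^2\le e\,\|h-h_{\le m}\|_H^2$, which tends to zero.

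In case (ii), call the sum in the hypothesis $M^2$. The part of $h_{\le K_n}$ with orders $2^jm<k\le2^{j+1}m$ has $H$-norm at most $M(2^jm)^{-\alpha/2}$. Applying Proposition \ref{prop:bound} to each part, we find
\[
R_{m,n}\le3M\sum_{j=0}^\infty(2^{j+1}m)^{1/4}(2^jm)^{-\alpha/2}=C_\alpha M\,m^{1/4-\alpha/2}.
\]
As $\alpha>1/2$, the constant $C_\alpha$ is finite and the bound tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
By Proposition \ref{prop:bound} and the Cauchy--Schwarz inequality, the bilinear forms $(f,g)\mapsto\E\,I^{(n)}_{k_1}(f)I^{(n)}_{k_2}(g)$ are bounded uniformly in $n$. The proposed limit is a bounded form as well, so we may assume that $f$ and $g$ are simple. The product $I^{(n)}_{k_1}(f)I^{(n)}_{k_2}(g)$ is then a fixed polynomial in finitely many variables $W_n(B)$, $B\in\cl E_0$. As in Section \ref{s:limit}, it converges in distribution to $I_{k_1}(f)I_{k_2}(g)$.

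Once $a_n\ge1$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\E\,e^{\pm W_n(B)}\le\big(1+P_n(B)/a_n\big)^n\le e^{\mu(B)} .
\]
Thus every moment of $W_n(B)$ is bounded in $n$. By H\"older's inequality the products are bounded in $L^2(\bb P)$. They are therefore uniformly integrable, and their means converge to the mean of the limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} S.~Bai and J.~Chen. Empirical limit theorems for Wiener chaos. arXiv:2310.15462, 2023.

\bibitem{Bog} V.~I. Bogachev. \emph{Measure Theory}, Vol.~I. Springer, 2007.

\bibitem{BdB} H.~Boistard and E.~del Barrio. Central limit theorem for multiple integrals with respect to the empirical process. \emph{Statist. Probab. Lett.} 79 (2009), 188--195.

\bibitem{Dud} R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{DSW} L.~D\"umbgen, R.~J. Samworth and J.~A. Wellner. Bounding distributional errors via density ratios. \emph{Bernoulli} 27 (2021), 818--852. arXiv:1905.03009.

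\bibitem{DM} E.~B. Dynkin and A.~Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11 (1983), 739--745.

\bibitem{GMZ} E.~Gin\'e, D.~M. Mason and A.~Yu. Zaitsev. The $L_1$-norm density estimator process. \emph{Ann. Probab.} 31 (2003), 719--768.

\bibitem{Kac} M.~Kac. On deviations between theoretical and empirical distributions. \emph{Proc. Natl. Acad. Sci. USA} 35 (1949), 252--257.

\bibitem{Maj} P.~Major. An estimate about multiple stochastic integrals with respect to a normalized empirical measure. \emph{Studia Sci. Math. Hungar.} 42 (2005), 295--341. arXiv:math/0310323.

\bibitem{MajS} P.~Major. Tail behaviour of multiple random integrals and $U$-statistics. \emph{Probab. Surv.} 2 (2005), 448--505.

\bibitem{Nua} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.

\bibitem{Rud} W.~Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.

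\end{thebibliography}

\end{document}
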